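# Restricted isometry limits of incremental and diffusion hard thresholding pursuit over distributed networks

Claude

*Autonomous unpublished manuscript*

**Abstract**

Azarnia, Tinati, Sharifi and Shiri extended hard thresholding pursuit (HTP) to sensor networks in an incremental form (DIHTP) and a diffusion form (DDHTP). We study how far their restricted isometry conditions can be relaxed, in the worst case and with exact measurements. On every ring of at least two nodes, the constant in the common bound $\delta_{3s}<1/\sqrt3$ is optimal. Just above it, DIHTP can cycle forever from the zero start, although each node alone recovers every $s$-sparse signal. On rings of at least seven nodes whose constants all lie in $(0,1/\sqrt5]$, or all in $(0.42,1/\sqrt2]$, the product of the nodes' contraction factors is the exact worst-case rate. On the second range, it also gives the exact extent to which strong nodes compensate for weak ones. The product can be improved when a very weak node follows a strong one. For DDHTP with nonnegative weights, we bound the threshold from both sides. On a bipartite network with self-weight $\gamma$, it is $1/\sqrt3+\Theta(\gamma)$.

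**Keywords:** Compressive sensing, Wireless sensor networks, Incremental and diffusion strategy, Restricted isometry property, Lower bounds.

## 1. Introduction

Compressive sensing recovers a sparse signal from a small number of linear measurements. Greedy recovery methods are attractive in wireless sensor networks because their iterations are cheap. Their guarantees are usually stated through the restricted isometry property (RIP).

One such method is Foucart's HTP [2]. Each iteration multiplies the error by at most

$$\beta(\delta)=\frac{\sqrt2\,\delta}{\sqrt{1-\delta^2}}\qquad\text{if }\delta_{3s}\le\delta, \tag{1}$$

so recovery follows when $\delta_{3s}<1/\sqrt3$. Shen and Li [5] found the tight deviation bound of the hard thresholding operator. Zhao and Luo [4] proved convergence of iterative hard thresholding for $\delta_{3s}<(\sqrt5-1)/2$, and recorded $1/\sqrt3$ as the best bound then known for HTP. The tightness of a single step does not settle a threshold, since the output of one bad step need not be a bad input for the next.

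Several network versions have been studied. Chouvardas et al. [6] proposed distributed forms of HTP. Zaki et al. [7] proved convergence for one of them, which prunes the combined estimate, when $\delta_{3s}<1/3$. Diffusion forms of iterative hard thresholding are analyzed in [8].

Azarnia et al. [1] introduced DIHTP and DDHTP. They showed that one sweep of DIHTP around a ring multiplies the error by at most the product of the factors (1). They concluded that a good node can make up for a poor one, with the pair of constants $1/\sqrt2$ and $1/\sqrt5$ as an example. For DDHTP with a combination matrix of unit norm, their condition is again $\delta_{3s}<1/\sqrt3$. We know of no earlier matching counterexample for either algorithm.

In this paper, we construct sequences of steps that are all extremal for (1) and all belong to one signal. This is possible because consecutive steps use different matrices. We work with inner products and interpolate the matrices afterwards, as in performance estimation [9], [10]. The main contributions are the following:

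- We show that $1/\sqrt3$ is the exact threshold of DIHTP for every ring size $J\ge2$. In the worst case, the ring is strictly less tolerant than a single node.
- For $J\ge7$ and constants in either of two explicit ranges, we show that the rate in [1] is exact. On the range containing the example of [1], the compensation rule cannot be relaxed.
- We improve the product bound when a very weak node follows a strong one. Some restriction on the constants is therefore necessary.
- We show that positive self-weights raise the threshold of DDHTP above $1/\sqrt3$, and we determine the order of the gain on bipartite networks.

*Notation:* $\|\cdot\|$ is the Euclidean or spectral norm, and $\langle u,v\rangle=\operatorname{Re}(v^*u)$. The vector $z_T$ equals $z$ on $T$ and zero elsewhere. $L_s(z)$ is an index set of $s$ entries of largest modulus. We write $\sigma=\sqrt{1-\delta^2}$, with subscripts when needed.

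## 2. Preliminaries

Node $j\in\{1,\dots,J\}$ observes $y_j=A_jx$, where $x\in\mathbb C^N$ is $s$-sparse. Let $S$ be a set of size $s$ containing the support of $x$. The constant $\delta_k(A)$ is the largest norm of a principal submatrix of $A^*A-I$ of order at most $k$.

Given an input $u$, a node with data $(A,y)$ selects

$$T=L_s\big(u+A^*(y-Au)\big)$$

and returns the least-squares solution $H(u)$ supported in $T$. We call the argument of $L_s$ the *proxy*. If $h=x-u$ is the input error, the proxy equals $x+(A^*A-I)h$. When $\delta_s(A)<1$, the output error $e=x-H(u)$ is the unique vector with

$$e=x\ \text{ outside }T,\qquad (A^*Ae)_T=0. \tag{2}$$

A *tie* occurs if $T$ is not uniquely determined.

A *profile* is a vector $(\delta_1,\dots,\delta_J)\in(0,1)^J$ of bounds $\delta_{3s}(A_j)\le\delta_j$. We say that a profile *fails* for an algorithm if, for every $s\ge s_0$ and all sufficiently large $N$, there are real matrices $A_j$ and a signal $x$ with $s$ nonzero entries such that:

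1. each $A_j$ has $O(s\ln N)$ rows and satisfies $\delta_{3s}(A_j)\le\delta_j$;
2. started from zero, the algorithm meets no tie, and some node never selects $S$.

The number $s_0$ and the implied constant may depend on the profile. Such a run involves only finitely many distinct comparisons, all of them strict. The failure therefore persists under small perturbations of the matrices and measurements.

## 3. Limits of the two strategies

### 3.1. Incremental strategy

#### 3.1.1. DIHTP algorithm

In sweep $n$, DIHTP sets $x_0^n=x^{n-1}$, computes $x_j^n=H_j(x_{j-1}^n)$ for $j=1,\dots,J$, and sets $x^n=x_J^n$. Since $\delta_{2s}\le\delta_{3s}$, Theorem 1 of [1] gives, for an $s$-sparse start,

$$\|x^n-x\|\le\rho^n\|x^0-x\|,\qquad \rho=\prod_{j=1}^J\beta(\delta_j). \tag{3}$$

#### 3.1.2. Nodes with a common constant

**Theorem 1:** For every $J\ge2$ and $1/\sqrt3<\delta<1$, the profile $(\delta,\dots,\delta)$ fails for DIHTP, with $s_0=20$. If $\delta<0.5778$, ordinary HTP with any one of the matrices $A_j$ recovers every $s$-sparse signal.

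*Proof of Theorem 1:* see Appendix A.

Together with (3), this shows that the threshold is exactly $1/\sqrt3=0.57735\ldots$ on every ring. Adding nodes does not raise it. Slightly above the threshold, the failure is caused by passing estimates between nodes. A fusion center running HTP would also succeed there, since the stacked matrix, scaled by $J^{-1/2}$, has constant at most $\delta$.

#### 3.1.3. Nodes with unequal constants

Let $I_1=(0,1/\sqrt5]$ and $I_2=(0.42,1/\sqrt2]$.

**Theorem 2:** Let $J\ge7$.

(a) Suppose that all $\delta_j$ lie in $I_1$, or that all lie in $I_2$. For every $n_0\ge1$ and $\varepsilon>0$, there are a sparsity $s$, real matrices with $\delta_{3s}(A_j)\le\delta_j+\varepsilon$, and distinct $s$-sparse vectors $x,x^0$ such that the first $n_0$ sweeps meet no tie and
$$\|x^n-x\|=\rho^n\|x^0-x\|\qquad(0\le n\le n_0).$$

(b) If all $\delta_j$ lie in $I_2$ and $\rho>1$, the profile fails for DIHTP.

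*Proof of Theorem 2:* see Appendix B.

On these ranges, no smaller sparsity-independent rate can replace $\rho$, even at the price of a constant factor in (3). On $I_2^J$, recovery is guaranteed when $\rho<1$ and can fail when $\rho>1$, whatever the order of the nodes. The next result shows that order can matter elsewhere.

**Theorem 3:** Suppose that $\delta_j-\sigma_j>\sqrt2\,\delta_{j-1}$ for some $j$, with indices modulo $J$. There is $c>0$, depending only on $\delta_{j-1}$ and $\delta_j$, such that
$$\|x^n-x\|\le(1-c)\rho\,\|x^{n-1}-x\|\qquad(n\ge2).$$

*Proof of Theorem 3:* see Appendix C.

### 3.2. Diffusion strategy

#### 3.2.1. DDHTP algorithm

Let $C=[c_{j\ell}]$ have nonnegative entries and unit row sums. DDHTP computes

$$x_j^n=H_j\Big(\sum_\ell c_{j\ell}\,x_\ell^{n-1}\Big).$$

We use two parameters of $C$. The first is the least self-weight, $\gamma=\min_jc_{jj}$. The second, defined for $J\ge2$, is the least $\eta$ for which there are disjoint nonempty node sets $\mathcal U_0,\mathcal U_1$ such that every node in either set places weight at least $1-\eta$ on the other set.

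#### 3.2.2. Bounds on the threshold

**Theorem 4:** Let $C$ be as above.

(a) If $\max_j\delta_{3s}(A_j)<(3-\gamma/200)^{-1/2}$, then DDHTP recovers every $s$-sparse signal at every node in finitely many iterations, from any start and under any tie-breaking.

(b) If $J\ge2$ and $1/\sqrt3+5\eta<\delta<1$, the profile $(\delta,\dots,\delta)$ fails for DDHTP, with $s_0=20$.

*Proof of Theorem 4:* see Appendix D.

Let $\delta_*(C)$ be the supremum of the common bounds $\delta<1$ that guarantee recovery for all $s$. Then

$$\frac1{\sqrt3}+\frac{\gamma}{2100}\ \le\ \delta_*(C)\ \le\ \frac1{\sqrt3}+5\eta. \tag{4}$$

We have not optimized the two coefficients. Suppose that $C=\gamma I+(1-\gamma)C_0$, where $C_0$ places all its weight across a bipartition. Then $\eta\le\gamma$, so $\delta_*(C)=1/\sqrt3+\Theta(\gamma)$, with equality to $1/\sqrt3$ at $\gamma=0$.

On any connected graph with at least two nodes, one can also make $\eta$ arbitrarily small by giving one edge a weight close to one. This can be done with $C$ symmetric and with all edge weights and self-weights positive. Hence no constant above $1/\sqrt3$ is valid for all such weights, even on the complete graph.

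## 4. Numerical Examples

The following example can be checked by hand. Take $J=s=3$, $x=(2,2,2,0)$ and

$$M_1=\frac13\begin{pmatrix}1&0&-1&1\\0&-1&1&1\\-1&1&0&1\\1&1&1&0\end{pmatrix},\qquad M_1^2=\frac13 I .$$

Obtain $M_2$ and $M_3$ by cyclically shifting the first three coordinates. Choose $A_j^TA_j=(1+\varepsilon)(I+M_j)$ with $\varepsilon=10^{-4}$. All restricted isometry constants are then below $0.5776$, and the ring repeats the following sweep.

| Node | Input | Proxy | Output |
|---|---|---|---|
| 1 | $(2,1,0,1)$ | $(1-\varepsilon,\,2+\varepsilon,\,2+2\varepsilon,\,1)$ | $(0,2,1,1)$ |
| 2 | $(0,2,1,1)$ | $(2+2\varepsilon,\,1-\varepsilon,\,2+\varepsilon,\,1)$ | $(1,0,2,1)$ |
| 3 | $(1,0,2,1)$ | $(2+\varepsilon,\,2+2\varepsilon,\,1-\varepsilon,\,1)$ | $(2,1,0,1)$ |

Next, take a ring of 20 nodes containing the pair $1/\sqrt2$, $1/\sqrt5$ from [1], with all other constants equal to $1/\sqrt3$. This profile has $\rho=1$. Any decrease of the constant $1/\sqrt5$ guarantees recovery by (3). Any small increase makes the profile fail, by Theorem 2.

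## 5. Conclusions

For noise-free recovery, the constant $1/\sqrt3$ of DIHTP is optimal on every ring of at least two nodes. For at least seven nodes, the product rate is exact on two explicit ranges, although it is not exact for all profiles. For DDHTP, the gain from self-weights is of exactly linear order on bipartite networks. These are worst-case statements and do not conflict with the Gaussian experiments in [1]. The exact rate for the remaining profiles, and the diffusion threshold when $\gamma$ and $\eta$ are far apart, are left open.

## Appendix A. Proof of Theorem 1

We use three lemmas. The first is a special case of [9, Theorem 3.3].

**Lemma 1:** Let $U,V$ be real matrices of the same size, with $U^TV$ symmetric and $V^TV=\delta^2U^TU$ for some $\delta>0$. There is a symmetric $M$ with $\|M\|\le\delta$ and $MU=V$.

*Proof.* We have $(\delta U+V)^T(\delta U-V)=0$. Let $M$ act as $\delta I$ on the range of $\delta U+V$, and as $-\delta I$ on its orthogonal complement. ∎

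Let $x\in\mathbb R^d$ have support $S$. Let $D\subset S$ and $W\subset\overline S$ be nonempty sets of equal size, and let $\xi>0$. Put $\alpha=x_D$, and let $\omega$ have entries $\pm\xi$ on $W$ and zero elsewhere. We call $h\to e$ an *extremal step* for a symmetric matrix $M$ if:

- (E1) $x=\xi$ on $D$, and $x>\xi/2$ on $S\setminus D$;
- (E2) $e=x$ on $D$, and $e$ is supported in $S\cup W$;
- (E3) $Mh=(\omega-\alpha)/2$ and $Me=\alpha-e$;
- (E4) $h_i\le0$ on $D$, and $h_i\omega_i\ge-\xi^2/2$ on $W$.

**Lemma 2:** Let $h\to e$ be extremal for $M$, with $\|M\|\le\delta<1$. Put $Q=(1+\varepsilon)(I+M)$ and $A=Q^{1/2}$, so that $\|Q-I\|\le\delta+2\varepsilon$. For all small $\varepsilon>0$, the update with sparsity $|S|$ maps $x-h$ to $x-e$ and selects $T=(S\setminus D)\cup W$ without a tie.

*Proof.* The proxy is
$$v=x+(1+\varepsilon)(\omega-\alpha)/2+\varepsilon h. \tag{A.1}$$
By (E4), $|v_i|\ge\xi/2$ on $W$, and $0<v_i<\xi/2$ on $D$ for small $\varepsilon$. For small $\varepsilon$, we also have $v_i>\xi/2$ on $S\setminus D$ and $|v_i|<\xi/2$ outside $S\cup W$. Hence $T$ is selected. By (E2), $e=x$ outside $T$. Since $Qe=(1+\varepsilon)\alpha$ vanishes on $T$, the claim follows from (2). ∎

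**Lemma 3:** Suppose that DIHTP or DDHTP has a tie-free infinite run in $\mathbb R^d$, from some start, with sparsity $s_1=|\operatorname{supp}x|<d$, in which some node never selects $S$. If the Gram matrices $Q_j$ satisfy $\|Q_j-I\|<\delta_j$, then the profile fails, with $s_0=s_1+1$.

*Proof.* Append $s-s_1\ge1$ coordinates on which the signal equals a large number $L$. Extend each $Q_j$ by the identity, and let $p$ be the unit vector of one new coordinate.

Consider each node that acts directly on the start: node 1 in DIHTP, and every node in DDHTP. Let $h_j$ be its first input error in the given run. Put $z_j=(Q_j-I)(h_j-x)$, and add $(z_jp^T+pz_j^T)/L$ to its Gram matrix. For large $L$, the bounds $\delta_j$ still hold.

From the zero start, this node's first proxy on the old coordinates is
$$x+(Q_j-I)x+z_j=x+(Q_j-I)h_j,$$
as in the given run. On the new coordinates it is $L+O(1/L)$.

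Whenever $T$ contains the new coordinates, (2) shows that the output error depends only on the Gram matrix and on $x_{S\setminus T}$. As $L\to\infty$, it tends to the old error padded with zeros. Later proxies therefore tend to the old proxies on the old coordinates, and equal $L+o(1)$ on the new ones. There are finitely many possible supports, so the given run contains finitely many distinct comparisons. One large $L$ preserves all of them.

Finally, replace each $A_j$ by $\operatorname{diag}(A_j,B)$, with $N$ columns in total, and extend the signal by zeros. We choose $B$ with $\delta_{3s}(B)\le\min_j\delta_j$ and $O(s\ln N)$ rows; normalized Gaussian matrices provide such a $B$ [3, Chapter 9]. All proxies vanish on the added block, so the run is unchanged. ∎

*Proof of Theorem 1:* We construct a periodic sequence of extremal steps $e_{k-1}\to e_k$, whose matrices have norm at most $1/\sqrt3$ and depend only on $k$ modulo $J$. Lemmas 2 and 3 then give the first claim. The second claim is Theorem 4(a) with $C=I$, since $0.5778<2.995^{-1/2}$. That part of Theorem 4 is proved independently of this appendix.

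**Case $J\ge3$.** Work in $\mathbb R^6$ with $x=(2,2,2,2,2,0)$, and let $w$ be the last coordinate vector. Choose a $J$-periodic sequence $a_k$ among the other five coordinate vectors, with any three consecutive terms distinct. For $J=5$, use the pattern $12345$. Otherwise, concatenate the patterns $123$ and $1234$. Put
$$e_k=2a_k+a_{k-1}-w,\qquad \alpha_k=2a_k,\qquad \omega_k=2w.$$
Conditions (E1), (E2) and (E4) hold with $\xi=2$. For $U=(e_{k-1},e_k)$ and $V=(w-a_k,\ w-a_{k-1})$,
$$U^TU=\begin{pmatrix}6&3\\3&6\end{pmatrix}=3V^TV,\qquad U^TV=\begin{pmatrix}-1&-3\\-3&-2\end{pmatrix}.$$
Lemma 1 gives a matrix satisfying (E3).

**Case $J=2$.** Take indices modulo 4, and put $(\chi_0,\chi_1,\chi_2,\chi_3)=(1,1,-1,-1)$. Use disjoint coordinate sets $D_0,\dots,D_3,W$ of size four and $Z$ of size three. Let $x=16$ on $S=D_0\cup\dots\cup D_3\cup Z$, and $x=0$ on $W$. Define $e_k$ as follows.

| $D_k$ | $D_{k+1}$ | $D_{k+2}$ | $D_{k+3}$ | $Z$ | $W$ |
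|---|---|---|---|---|---|
| $16$ | $-1$ | $2$ | $7$ | $(\sqrt{48},\ \sqrt{12}\,\chi_k,\ \sqrt{28}\,\chi_{k+1})$ | $(-8,-8,-8,-4\chi_k)$ |

Let $\alpha_k=x_{D_k}$, and let $\omega_k=16(1,1,1,\chi_k)$ on $W$. Conditions (E1), (E2) and (E4) hold with $\xi=16$. In units of 32, and for $i=0,1,2,3$ in order,
$$\langle e_k,e_{k+i}\rangle=48,\,21,\,12,\,21,\qquad \langle e_k,\alpha_{k+i}\rangle=32,\,-2,\,4,\,14.$$
In the same units,
$$\langle e_k,\omega_\ell\rangle=-12-2\chi_k\chi_\ell,\qquad \langle\omega_k,\omega_\ell\rangle=24+8\chi_k\chi_\ell,\qquad \|\alpha_k\|^2=32.$$

Put $q_k=(\omega_k-\alpha_k)/2$ and $p_k=\alpha_k-e_k$. Let
$$U=(e_{k-1},e_k,e_{k+1},e_{k+2}),\qquad V=(q_k,p_k,q_{k+2},p_{k+2}).$$
The inner products above show that $V^TV/32$ is the circulant matrix with first row $(16,7,4,7)$. Thus $V^TV=U^TU/3$. With $\kappa=\chi_{k-1}\chi_k$, they also give
$$\frac{U^TV}{32}=\begin{pmatrix}-5-\kappa&-23&-13+\kappa&-7\\-23&-16&-7&-8\\-13+\kappa&-7&-5-\kappa&-23\\-7&-8&-23&-16\end{pmatrix},$$
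which is symmetric. By Lemma 1, a single matrix of norm at most $1/\sqrt3$ satisfies (E3) for both steps $k$ and $k+2$. Take $k=1$ for node 1 and $k=2$ for node 2. Since $|S|=19$, we may take $s_0=20$. ∎

## Appendix B. Proof of Theorem 2

Extend $\delta_k$ periodically to all integers $k$.

**Step 1: scalar estimates.** Let $(\nu,\Pi)=(0,\,0.92)$ on $I_1$, and $(\nu,\Pi)=(0.4,\,0.795)$ on $I_2$. Define
$$\tau_k=\frac{\delta_k-\nu}{\sigma_k},\qquad P_k=1-\frac{\nu^2}2-\delta_k^2\tau_k^2,\qquad G_k=\frac{\delta_k(\sigma_k+\delta_k\tau_k)}{\sqrt2}.$$
Since $\nu=\delta_k-\sigma_k\tau_k$, we have $G_k^2=\delta_k^2(1+\tau_k^2-\nu^2)/2$. We claim that
$$P_k\ge\Pi+0.03,\qquad G_k^2\le0.41\,\Pi^2,\qquad G_k^2\le\Pi\,(P_k-\sigma_k^2). \tag{B.1}$$

On $I_1$, we have $\tau_k^2\le1/4$, $P_k\ge0.95$ and $G_k^2\le1/8$. The last inequality of (B.1) reads $(1+\tau_k^2)/2\le0.92(1-\tau_k^2)$, which holds.

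On $I_2$, the quantity $\tau_k$ is a positive, increasing, convex function of $\delta_k$, and $\tau_k^2\le0.1887$. Hence $P_k\ge0.8256$ and $G_k^2\le0.2572$, which give the first two inequalities. The last one reads
$$1.295\,\tau_k^2+0.0636/\delta_k^2\le0.375.$$
The left side is convex in $\delta_k$. It is below $0.362$ at $0.42$ and below $0.372$ at $1/\sqrt2$. This proves (B.1).

For a $J$-periodic sequence $t_k\in[0,0.03]$, put
$$\lambda_k=\frac{G_k}{P_{k-1}-t_{k-1}},\qquad \theta_k=\sqrt{P_k-\lambda_kG_k}.$$
By (B.1), $\lambda_k^2\le0.41$ and $\sigma_k\le\theta_k\le1$. Since $0.41^4<0.03$, Brouwer's fixed point theorem on $[0,0.03]^J$ gives a sequence with
$$t_k=(\lambda_k\lambda_{k-1}\lambda_{k-2}\lambda_{k-3}\theta_{k-4})^2.$$
Fix this sequence.

**Step 2: unit error vectors.** Let the vectors $a_k,c_k,w_k$ form an orthonormal family. Put
$$f_k=\sigma_ka_k+\sqrt{\theta_k^2-\sigma_k^2}\;c_k,\qquad p_k=\sum_{i=0}^4\lambda_k\lambda_{k-1}\cdots\lambda_{k-i+1}\,f_{k-i},$$
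where the coefficient for $i=0$ is one. The last term of $p_{k-1}$ has squared norm $t_{k-1}$. Removing that term, multiplying by $\lambda_k$ and adding $f_k$ gives $p_k$. Therefore
$$\|p_k\|^2=\theta_k^2+\lambda_k^2\big(\|p_{k-1}\|^2-t_{k-1}\big).$$
The numbers $P_k$ satisfy the same recursion. Both sequences are periodic and $\lambda_k^2<1$, so $\|p_k\|^2=P_k$. It follows that
$$\langle p_k,p_{k-1}\rangle=\lambda_k(P_{k-1}-t_{k-1})=G_k.$$

Define
$$\hat e_k=p_k-\frac{\nu}{\sqrt2}\,a_{k+1}-\delta_k\tau_kw_k .$$
These are unit vectors, and
$$\langle\hat e_k,a_k\rangle=\sigma_k,\qquad \langle\hat e_{k-1},a_k\rangle=-\frac\nu{\sqrt2},\qquad \langle\hat e_k,w_k\rangle=-\delta_k\tau_k,$$
$$\langle\hat e_k,\hat e_{k-1}\rangle=G_k-\frac{\sigma_k\nu}{\sqrt2}=\frac{\tau_k}{\sqrt2}.$$

**Step 3: matrices.** Let
$$U=(\hat e_{k-1},\ \hat e_k),\qquad V=\Big(\frac{\delta_k(w_k-a_k)}{\sqrt2},\ \ \sigma_ka_k-\hat e_k\Big).$$
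Both columns of $V$ have norm $\delta_k$, and their inner product is $\delta_k^2\tau_k/\sqrt2$. Thus $V^TV=\delta_k^2U^TU$. Both off-diagonal entries of $U^TV$ equal $-G_k$.

Lemma 1 gives a symmetric map of norm at most $\delta_k$, taking $U$ to $V$, on
$$X_k=\operatorname{span}\{a_i,c_i,w_i:\ k-5\le i\le k+1\}.$$
Since $J\ge7$, the spaces $X_k$ with $k\equiv j\pmod J$ are mutually orthogonal. Let $M_j$ be the direct sum of the maps for the steps performed by node $j$, extended by zero. Then $\|M_j\|\le\delta_j$.

**Step 4: the signal.** For part (a), put $K=Jn_0$ and keep only the indices $-4\le i\le K+1$. For $0\le k\le K$, let
$$R_k=R_0\prod_{i=1}^k\beta(\delta_i),$$
with $R_0$ so large that every $\sigma_kR_k\ge1$.

For these $k$, realize $a_k$ and $w_k$ as normalized indicators of disjoint coordinate sets $D_k$ and $W_k$, each of size $\lfloor\sigma_k^2R_k^2\rfloor$. Set $x=0$ on $W_k$, and on $D_k$ set
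$$x=\xi_k=\frac{\sigma_kR_k}{\sqrt{|D_k|}}\in[1,\sqrt2).$$
Realize each remaining vector of the family as a separate coordinate vector. On these coordinates, set $x=1$ for the $a_i$ and $c_i$, and $x=0$ for the $w_i$.

Put $e_k=R_k\hat e_k$, $\alpha_k=\sigma_kR_ka_k$ and $\omega_k=\sigma_kR_kw_k$. Conditions (E1) and (E2) hold by construction. Condition (E3) follows from Step 3 and the identity $R_{k-1}\delta_k/\sqrt2=\sigma_kR_k/2$. Condition (E4) holds because $e_{k-1}$ is nonpositive on $D_k$ and zero on $W_k$.

Take $s=|\operatorname{supp}x|$. The start $x^0=x-e_0$ is $s$-sparse. By Lemma 2, with a small enough parameter, the error after $n$ sweeps is $e_{Jn}$. Its norm is $\rho^nR_0$, which proves (a).

For part (b), note that $\beta(0.42)<1$. Move the profile along the segment towards $(0.42,\dots,0.42)$ until the product equals one. This gives $\delta'_j\in I_2$ with $\delta_j'<\delta_j$ for every $j$. Apply the construction to $\delta'$, now taking all indices modulo $J$.

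The sequence $R_k$ is periodic. Each step involves only seven consecutive indices, which are distinct modulo $J$, so the calculations are unchanged. We obtain a cycle of extremal steps, and Lemmas 2 and 3 complete the proof. ∎

## Appendix C. Proof of Theorem 3

We first restate the two ingredients of Foucart's analysis [2]. Consider an update with $M=A^*A-I$, input error $h$, selected set $T$ and output error $e$. Write $e=\alpha+b$, where $\alpha=x_{S\setminus T}$ and $b$ is supported in $T$. If $\alpha=0$, then $e=0$. Otherwise, put $a=\alpha/\|\alpha\|$.

The proxy $v=x+Mh$ satisfies $\|v_{S\setminus T}\|\le\|v_{T\setminus S}\|$, because the two sets have equal size. Choose a unit vector $w$ supported in $T\setminus S$ with $\langle v,w\rangle=\|v_{T\setminus S}\|$. Then $\langle v,a\rangle\le\langle v,w\rangle$. This inequality and (2) give
$$\|\alpha\|\le\langle Mh,w-a\rangle,\qquad \langle(I+M)e,b\rangle=0. \tag{C.1}$$

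Any two updates for the same signal also satisfy
$$\langle\alpha_0,\alpha\rangle=\|x_{S\setminus(T_0\cup T)}\|^2\ge0, \tag{C.2}$$
where the subscript 0 marks the other update. Below, $M$ is always compressed to the coordinates $S\cup T_0\cup T$. There are at most $3s$ of them, so the RIP bounds its norm.

The next lemma describes steps that nearly attain (1).

**Lemma 4:** In a real inner product space, let $M$ be symmetric with $\|M\|\le\delta$, where $0<\delta<1$. Let $a,w$ be orthonormal, let $b\perp a$, and suppose that $f=a+b$ satisfies $\langle(I+M)f,b\rangle=0$. Then $\|b\|\le\delta\|f\|$ and $r:=\sigma\|f\|\le1$.

For $\|h\|\le1$, put
$$q=\frac{w-a}{\sqrt2},\qquad g=\frac{\langle Mh,q\rangle}{\delta},\qquad \Gamma=\sqrt{\|h\|^2+1-2g},\qquad \Delta=\sqrt{1-r^2}.$$
Then $g\le1$, and
$$\|Mf+b\|\le\Delta,\qquad \|Mh-\delta q\|\le\delta\Gamma, \tag{C.3}$$
$$\langle h,a\rangle\le\frac{\sigma-\delta}{\sqrt2}+\Gamma+\Big(1+\frac1\delta\Big)\Delta. \tag{C.4}$$

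*Proof.* We have $\langle Mf,b\rangle=-\|b\|^2$, so $\|b\|\le\delta\|f\|$. Since $\|f\|^2=1+\|b\|^2$, this gives
$$r\le1,\qquad \|b\|\le\delta/\sigma,\qquad \delta^2\|f\|^2-\|b\|^2=\Delta^2.$$
Expanding the squares and using $\|M\|\le\delta$ gives
$$\|Mf+b\|\le\Delta,\quad \|Mb+\delta^2f\|\le\delta\Delta,\quad \|Mh-\delta q\|\le\delta\Gamma,\quad \|h-Mq/\delta\|\le\Gamma.$$
By the first two bounds, $Ma=Mf-Mb$ lies within $(1+\delta)\Delta$ of $\delta^2a-\sigma^2b$. By the fourth,
$$\langle h,a\rangle\le\Gamma+\frac{\langle q,Ma\rangle}{\delta}\le\Gamma+\frac{\sigma^2\|b\|-\delta^2}{\sqrt2\,\delta}+\Big(1+\frac1\delta\Big)\Delta.$$
Substituting $\|b\|\le\delta/\sigma$ proves (C.4). ∎

*Proof of Theorem 3:* Let node $j$ receive the error $e_0=\alpha_0+b_0$ from node $j-1$ and output $e$. We may assume that both errors are nonzero. Apply Lemma 4 with $\delta=\delta_j$, $f=e/\|\alpha\|$ and $h=e_0/\|e_0\|$. By (C.1), $g\ge0$ and
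$$\|e\|\le gr\,\beta(\delta_j)\,\|e_0\|.$$

Lemma 4 at node $j-1$ gives $\|b_0\|\le\delta_{j-1}\|e_0\|$. With (C.2), this yields $\langle h,a\rangle\ge-\delta_{j-1}$. Hence (C.4) gives
$$0<\frac{\delta_j-\sigma_j}{\sqrt2}-\delta_{j-1}\le\sqrt{2-2g}+\Big(1+\frac1{\delta_j}\Big)\sqrt{1-r^2}.$$
If $gr>1-c$, the right side is at most $(2+1/\delta_j)\sqrt{2c}$. This is impossible for small $c$, so $gr\le1-c$. Applying the factor (1) at the other nodes completes the proof. ∎

## Appendix D. Proof of Theorem 4

**Part (a).** Put $\delta=\max_j\delta_{3s}(A_j)<0.578$ and $\beta=\beta(\delta)$. For $n\ge1$, write the errors as $e_j^n=\alpha_j^n+b_j^n$, as in Appendix C. Define
$$E_n=\max_j\|e_j^n\|,\qquad B_n=\max_j\|\alpha_j^n\|/\sigma.$$
Lemma 4 gives $E_n\le B_n$.

Consider the update of node $j$ at time $n+1$, with output error $e=\alpha+b\ne0$. By (C.1),
$$\|\alpha\|\le\sum_\ell c_{j\ell}\,\langle Me_\ell^n,w-a\rangle. \tag{D.1}$$
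The combined input need not be sparse, so we bound the terms separately. Each involves at most $3s$ coordinates and is at most $\sqrt2\,\delta E_n$. Thus
$$B_{n+1}\le\beta E_n. \tag{D.2}$$
If $\delta<1/\sqrt3$, this already gives $B_n\to0$. Assume from now on that $\delta\ge1/\sqrt3$.

We improve the term $\ell=j$, using the fact that $e_0:=e_j^n=\alpha_0+b_0$ was produced by the same matrix. This term vanishes if $\alpha_0=0$. Otherwise, apply Lemma 4 with
$$f=e/\|\alpha\|,\qquad h=\sigma e_0/\|\alpha_0\|,\qquad \|h\|\le1.$$
Put $\Delta_0=\sqrt{1-\|h\|^2}$. The first inequality of (C.3), applied to the earlier update, gives
$$\big\|Mh+\sigma b_0/\|\alpha_0\|\big\|\le\sigma\Delta_0.$$
Using (C.2), this bound, and then the second inequality of (C.3), we get
$$\langle h,a\rangle\ \ge\ \frac{\sigma\langle b_0,a\rangle}{\|\alpha_0\|}\ \ge\ -\langle Mh,a\rangle-\sigma\Delta_0\ \ge\ \frac\delta{\sqrt2}-\delta\Gamma-\sigma\Delta_0.$$
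Comparison with (C.4) yields
$$\frac{2\delta-\sigma}{\sqrt2}\le\sigma\Delta_0+(1+\delta)\Gamma+\Big(1+\frac1\delta\Big)\Delta. \tag{D.3}$$

For $1/\sqrt3\le\delta<0.578$, the left side exceeds $0.239$. The squares of the three coefficients on the right sum to less than $10.7$. Moreover,
$$\Delta_0^2+\Gamma^2+\Delta^2=(2-2g)+(1-r^2)\le2(2-g-r).$$
The Cauchy–Schwarz inequality gives $2-g-r\ge0.239^2/21.4>1/375$. Hence either $g<0$, or $gr\le(1-1/750)^2$. In both cases, $gr\le1-1/400$.

The term $\ell=j$ of (D.1) equals $c_{jj}\sqrt2\,\delta g\|\alpha_0\|/\sigma$, and $\|e\|=r\|\alpha\|/\sigma$. Therefore
$$\|e\|\le\beta\Big[c_{jj}\Big(1-\frac1{400}\Big)+1-c_{jj}\Big]B_n\le\beta\Big(1-\frac\gamma{400}\Big)B_n.$$
Combining this with (D.2),
$$B_{n+2}\le\beta^2(1-\gamma/400)\,B_n.$$
The factor is less than one exactly when $\delta^2(3-\gamma/200)<1$. So $B_n\to0$. Since $B_n$ takes only finitely many values, it is eventually zero, and so is $E_n$.

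**Part (b).** The hypothesis implies $\eta<1/11$. Choose $\varepsilon>3\eta$ with $1/\sqrt3+1.58\,\varepsilon<\delta$. Then $\varepsilon<1/3$.

Use the two-node construction of Appendix A. Give the nodes of $\mathcal U_1$ the Gram matrix $(1+\varepsilon)(I+M_1)$, and those of $\mathcal U_0$ the Gram matrix $(1+\varepsilon)(I+M_2)$. Give all other nodes the identity. Each Gram matrix is within distance less than $\delta$ of $I$. A node with the identity always has proxy $x$ and outputs $x$.

We exhibit a run in which, at time $n$, the nodes of $\mathcal U_i$ have error $e_k$, where $k\in\{n,n+1\}$ and $k\equiv i\pmod2$. All other nodes have error zero. Choose the start accordingly.

Consider a node whose next error should be $e_k$. Its input error is a convex combination of $e_{k-1}$, with weight at least $1-\eta$, of $e_\ell$ for some $\ell\in\{k,k+2\}$, and of zero. Its proxy is the same combination of the vector (A.1), the vector $x+(1+\varepsilon)\alpha_\ell-e_\ell$, and $x$. Their entries obey the following bounds, where entries on $W$ are multiplied by the signs of $\omega_k$.

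| Coordinates | Vector (A.1) | Other two vectors |
|---|---|---|
| $D_k$ | $8-9\varepsilon$ | between $14$ and $16+16\varepsilon$ |
| $W$ | at least $8$ | at least $-4$ |
| $S\setminus D_k$ | at least $9$ | at least $9$ |

On $D_k$, the proxy is positive and at most
$$(1-\eta)(8-9\varepsilon)+16\eta(1+\varepsilon).$$
On every other coordinate, its modulus is at least $8-12\eta$. The first bound is strictly smaller than the second exactly when $20\eta<\varepsilon(9-25\eta)$. This holds because $\varepsilon>3\eta$ and $9-25\eta>20/3$.

The node therefore selects $(S\setminus D_k)\cup W$ without a tie. By (2) and (E3), its output error is $e_k$. The run continues forever, and Lemma 3 completes the proof. ∎
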